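# Existence and non-existence of shadow prices in a jump diffusion market with proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal consumption with utility $c^\gamma/\gamma$, $0<\gamma<1$, under proportional transaction costs. The stock is a jump diffusion with positive volatility, positive excess return and finite jump intensity, and the frictionless value is finite. We give a necessary and sufficient condition for the existence of a shadow price. Let $j$ be the supremum of the fractions of its value that the stock can lose in one jump. If $j=0$ or $j=1$, a shadow price always exists. For every jump measure with $0<j<1$ and every positive spread, there are a drift and a discount rate for which none exists: the only candidate contains a local time term, which is an arbitrage. For $0<j<1$ and small spreads, this happens exactly when the excess return reaches an explicit, possibly infinite, threshold. For rare crashes of a fixed size that would ruin the diffusion Merton portfolio, we find the exact asymptotics of the critical spread.

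**Key-words:** Transaction costs, Shadow price, Lévy processes, Singular stochastic control, Smooth fit, Local time.

## 1 Introduction

We consider an investor who consumes from a bank account and trades one stock, in the market of Framstad, Øksendal and Sulem [FØS2]. The bank pays no interest. The stock is sold at the price $P_t$ and bought at $aP_t$, where $a=e^\varepsilon$, $\varepsilon>0$ is the *spread*, and

$$dP_t=P_{t-}\Big(\alpha\,dt+\sigma\,dW_t+\int_{-1}^\infty\eta\,\tilde N(dt,d\eta)\Big),\qquad P_0=1. \tag{1.1}$$

Here $\alpha>0$, $\sigma>0$, $W$ is a Wiener process, and $\tilde N$ is a compensated Poisson random measure. Its Lévy measure $q$ on $(-1,\infty)$ has finite mass $\|q\|$ and a finite first moment. We use the augmented filtration of $W$ and $\tilde N$, and put

$$m=\alpha-\int\eta\,dq,\qquad j=\sup\big(\{0\}\cup\{-\eta:\eta\in\operatorname{supp}q\}\big)\in[0,1].$$

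Thus $j$ is the size of the worst crash. With consumption rate $c$ and cumulative purchases and sales $\mathcal L,\mathcal M$, the amounts held in the bank and in the stock satisfy

$$dX=-c\,dt-a\,d\mathcal L+d\mathcal M,\qquad dY=Y_-\frac{dP}{P_-}+d\mathcal L-d\mathcal M, \tag{1.2}$$

with $(X_{0-},Y_{0-})=(x,y)$.

**Remark 1.1.** The model of [FØS2] has an interest rate $r$ and costs $\lambda,\mu$ on purchases and sales. For $\mu<1$ it reduces to ours on replacing $\alpha$ by $\alpha-r$ and $\delta$ below by $\delta-\gamma r$, and taking $a=(1+\lambda)/(1-\mu)$.

**Definition 1.2.** A policy is *admissible* if $c\ge0$ is progressively measurable, $\mathcal L$ and $\mathcal M$ are adapted, right-continuous and nondecreasing with $\mathcal L_{0-}=\mathcal M_{0-}=0$, and $(X_t,Y_t)$ stays in the solvency region

$$\mathcal S=\{(x,y):x+y\ge0,\ x+ay\ge0\}.$$

As in [FØS2, Theorem 4.1], a policy may react to a price jump at once. For $\gamma\in(0,1)$ the value function is

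$$V(x,y)=\sup\ \mathbb E\int_0^\infty e^{-\delta t}\,\frac{c_t^\gamma}{\gamma}\,dt. \tag{1.3}$$

The problem without costs is solved in [FØS1]. For $k>0$, and for $u$ with $1+u\eta\ge0$ $q$-a.e., put

$$g(u)=mu-\frac{1-\gamma}2\sigma^2u^2+\frac1\gamma\int\big((1+u\eta)^\gamma-1\big)dq,\qquad \Gamma(k)=\frac{\delta-(1-\gamma)k^{-\gamma/(1-\gamma)}}{\gamma}.$$

The function $\Gamma$ is increasing, $g$ is strictly concave, and $g(u)\le\alpha u-\frac{1-\gamma}2\sigma^2u^2$. We assume throughout that

$$\delta>\gamma g^*,\qquad g^*:=\max g. \tag{1.4}$$

The frictionless value of wealth $x$ is then $(k^*x)^\gamma/\gamma$, where $\Gamma(k^*)=g^*$. Using only the bank yields $(k_0x)^\gamma/\gamma$, where $\Gamma(k_0)=0$.

Now let $\tilde P$ be any semimartingale with $P\le\tilde P\le aP$. Let $\tilde V$ be the supremum of the expected utility in (1.3) over all $c\ge0$ and all predictable $\tilde P$-integrable $\varphi$ such that

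$$\Xi_t:=x+y\tilde P_0+\int_0^t\varphi\,d\tilde P-\int_0^tc_u\,du\ge0\quad\text{for all }t. \tag{1.5}$$

For an admissible policy and $\varphi=(Y/P)_-$, integration by parts gives

$$\Xi_t=X_t+Y_t\frac{\tilde P_t}{P_t}+\int_{[0,t]}\Big(a-\frac{\tilde P}P\Big)d\mathcal L+\int_{[0,t]}\Big(\frac{\tilde P}P-1\Big)d\mathcal M\ge0. \tag{1.6}$$

Hence $\tilde V\ge V(x,y)$.

**Definition 1.3.** Let $(x,y)$ lie in the interior $\mathcal S^0$. Then $\tilde P$ is a *shadow price* if $\tilde V=V(x,y)$.

For $q=0$, problem (1.3) was solved by Davis and Norman [DN] and Shreve and Soner [SS]. Shadow prices go back to [CK] and [L]. For $q=0$ they were constructed in [KM] for logarithmic utility and in [CSŽ] and [HP] for power utility. For utility of terminal wealth, they exist under standard assumptions when borrowing and short sales are prohibited [BCKM], and when the price is continuous and free of arbitrage [CSY].

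Counterexamples are known in discrete time [BCKM], [CMS], [R], for specially constructed continuous-time prices [CS], [CSY], and for a risk-neutral long-run objective [M]. We know of none for a geometric Lévy price and a risk-averse investor. For such prices, [FØS2] showed, under extra assumptions, that the optimal policy is reflection in a cone, just as for $q=0$. The viscosity theory was extended in [DKL].

The closest work is that of Liu and Muhle-Karbe [LM]. They impose an exogenous position limit in the Black–Scholes model and obtain a shadow price with a singular drift. That drift does no harm there, because the limit also applies at all times in the shadow market. Our starting point is that a limit caused by jumps behaves differently. It restricts a frictionless investor only for *almost every* $t$, and local time lives on a null set.

Our aim is to determine how far the analogy with the diffusion case extends. The optimal policy is always reflection in a cone (Lemma 3.1), but the description by a shadow price can fail. Under the assumptions above we prove the following.

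- A shadow price exists if and only if $j=1$ or second order smooth fit holds at the sell boundary. It always exists if $j\in\{0,1\}$ (Theorem 3.4).
- For every $q$ with $0<j<1$ and every spread, it fails to exist for suitable $\alpha$ and $\delta$. For small spreads it fails exactly when $\alpha\ge\alpha_c$, with $\alpha_c\in(0,\infty]$ explicit. If all jumps are downward, it then fails for every spread (Theorem 4.3).
- Failure can occur even when the frictionless optimum is interior. One Poisson crash of fixed size is enough (Example 4.4 and Theorem 4.5).
- If $0<j<1$ and $\alpha>\alpha_c$, the arbitrage in the only candidate does not vanish with the spread. Its rate tends to $\alpha-\alpha_c$ (Theorem 4.6).

## 2 The value function and the smooth fit condition

We adapt the regularity method of [SS], paying attention to the boundary of the cone

$$U=\{(x,y)\in\mathcal S:(x,(1+\eta)y)\in\mathcal S\text{ for all }\eta\in\operatorname{supp}q\}$$

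introduced in [FØS2, (1.7)]. A point with $y>0$ is in $U$ if and only if $x/y\ge\underline z:=j-1$. Put $w=(\gamma V)^{1/\gamma}$.

**Lemma 2.1.** **a)** *$k_0\min(x+y,x+ay)\le w\le k^*\min(x+y,x+ay)$.*

**b)** *$w$ is continuous, concave and homogeneous of degree one. A transaction never increases it.*

**c)** *Admissible states lie in $U$ for all $t\ge0$. From a point of $\mathcal S\setminus U$, the smallest transaction into $U$ leaves $w$ unchanged.*

**Proof.** For a), liquidate at once, and apply (1.6) with $\tilde P=P$ and $\tilde P=aP$. By the linearity of (1.2), $V$ is concave and homogeneous of degree $\gamma$. So $w$ is quasi-concave and homogeneous of degree one, hence concave. Continuity at $\partial\mathcal S$ follows from a), and any transaction can be included in a policy. This gives b).

A transaction cannot restore solvency. By the compensation formula, the state is therefore in $U$ for almost all $t$, and by right-continuity for all $t$. Every admissible policy must thus begin with at least the smallest transaction into $U$. $\square$

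We use the standard dynamic programming principle, as in [FØS2, (3.6)]: for bounded stopping times $\tau$, which may depend on the policy,

$$V(x,y)=\sup\ \mathbb E\Big[\int_0^\tau e^{-\delta t}\frac{c_t^\gamma}\gamma\,dt+e^{-\delta\tau}V(X_\tau,Y_\tau)\Big]. \tag{2.1}$$

For a $C^2$ function $f$ with $f_x>0$, define on $U$

$$\mathcal Hf=\frac12\sigma^2y^2f_{yy}+myf_y+\frac{1-\gamma}\gamma f_x^{-\gamma/(1-\gamma)}-\delta V+\int\big[V(x,(1+\eta)y)-V(x,y)\big]dq.$$

**Lemma 2.2.** *Let $\zeta\in U\cap\mathcal S^0$ and $f(\zeta)=V(\zeta)$.*

**a)** *If $\zeta$ is interior to $U$ and $f\le V$ near $\zeta$, then $\mathcal Hf(\zeta)\le0$.*

**b)** *If $f\ge V$ near $\zeta$ and $f_x<f_y<af_x$ at $\zeta$, then $\mathcal Hf(\zeta)\ge0$.*

**Proof.** Let $T$ be the first jump time of $P$, and $\rho$ the exit time of the state from a small open disc $O$ centred at $\zeta$.

a) Consume at the constant rate $f_x(\zeta)^{-1/(1-\gamma)}$ and make only compulsory transactions up to $\tau=t\wedge T\wedge\rho$. In (2.1), apply Itô's formula to $f$ and the compensation formula to the jump at $T$. Divide by $t$ and let $t\to0$.

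b) Suppose $\mathcal Hf(\zeta)<0$. Add $|\cdot-\zeta|^4$ to $f$ and shrink $O$. Then $f\ge V$ and $f_x<f_y<af_x$ on $\overline O$. Moreover, for some $b>0$, we have $\mathcal Hf\le-b$ on $\overline O\cap U$ and $f\ge V+b$ on $\partial O$.

Take any admissible policy and $\tau=1\wedge T\wedge\rho$. For an upper bound on $V(X_\tau,Y_\tau)$, we may ignore a transaction at $T$, and stop a transaction at $\rho<T$ where it meets $\partial O$. Transactions within $\overline O$ decrease $f$. So Itô's formula and the compensation formula bound the expectation in (2.1) by

$$V(\zeta)-be^{-\delta}\big(\mathbb E\tau+\mathbb P(\rho<1\wedge T)\big).$$

Since $\mathbb P(\tau=T)=\|q\|\mathbb E\tau$ and $\mathbb P(\tau=1)\le\mathbb E\tau$, the bracket is at least $1/(1+\|q\|)$. This contradicts (2.1). $\square$

By Lemma 2.1, every supergradient of $w$ at a point of $\mathcal S^0$ has the form $(k,ks)$ with $k>0$ and $s\in[1,a]$. Then $w\le k(x+sy)$ on $\mathcal S$, with equality at that point. We call $s$ a *supporting price* there.

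Put $h(z)=w(z,1)$ for $z>-1$. The supporting prices at $(z,1)$ are $h(z)/k-z$, where $k$ is a supergradient of $h$ at $z$. By concavity they are nondecreasing in $z$.

**Lemma 2.3.** *There is a largest $z_1>-1$ at which $1$ is a supporting price, and a smallest $z_2<\infty$ at which $a$ is one. They satisfy $\underline z\le z_1\le z_2$. For some constants $k_1\ge k_2>k_0$,*

$$w=k_1(x+y)\ \text{ if }y>0,\ x\le z_1y;\qquad w=k_2(x+ay)\ \text{ if }y\le0\text{ or }x\ge z_2y.$$

**Proof.** Put $k_2=w(1,0)$. Starting from $(1,0)$, buy a small amount $\xi$ of stock and sell it at a fixed time $T$. Before and after $T$, consume as is optimal with the bank account alone. The expected utility is $k_0^\gamma\big(1/\gamma+\xi(e^{\alpha T}-a)\big)+o(\xi)$. Taking $T$ large shows that $k_2>k_0$.

Let $s\in(1,a)$. Let $k\ge k_2$ be the maximum of $w$ on the segment $\mathcal S\cap\{x+sy=1\}$, attained at $(x,y)$. Then $s$ is a supporting price there. The point lies in $U$ by Lemma 2.1c), since every nonzero transaction decreases $x+sy$. Lemma 2.2b) with $f=(k(x+sy))^\gamma/\gamma\ge V$ gives

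$$g(sy)\ge\Gamma(k)\ge\Gamma(k_2)>0.$$

So $y$ stays in a compact subset of $(0,\infty)$ as $s$ varies. Since $w(x,y)\ge k_2$, the maximizers stay in a compact subset of $U\cap\mathcal S^0\cap\{y>0\}$. Letting $s\to1$ and $s\to a$, and using monotonicity, we obtain $z_1$ and $z_2$.

In the two formulas for $w$, "$\le$" is the supergradient inequality. The reverse inequality follows by trading to the ray $x=z_iy$, $y>0$. $\square$

For $z\ge\underline z$, $z>-1$, put $J(z)=\int V(z,1+\eta)\,dq$. This function is concave and continuous. If $f=(y\psi(x/y))^\gamma/\gamma$ with $\psi(z)=h(z)$ and $\psi'(z)=k$, then

$$\mathcal Hf(z,1)=h(z)^\gamma\Big[\frac{\sigma^2z^2\psi''(z)}{2h(z)}+F(z,k)\Big], \tag{2.2}$$

where

$$F(z,k)=m\pi-\frac{1-\gamma}2\sigma^2\pi^2+\frac{J(z)}{h(z)^\gamma}-\frac{\|q\|}\gamma-\Gamma(k),\qquad\pi=1-\frac{zk}{h(z)}.$$

If $k$ is a supergradient of $h$ at $z$, then $w(z,1+\eta)\le h(z)(1+\pi\eta)$. Hence

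$$F(z,k)\le g(\pi)-\Gamma(k). \tag{2.3}$$

The equation degenerates at $z=0$. We call $\psi\in C^1[z_1,z_2]$ *regular* if $\psi'$ is absolutely continuous on closed subintervals not containing $0$ and, when $0\in[z_1,z_2]$, $z^2\psi''(z)\to0$ as $z\to0$.

**Theorem 2.4.** **a)** *$h\in C^1(-1,\infty)$ and $z_1<z_2$. We may therefore put*

$$s(z)=\frac{h(z)}{h'(z)}-z=\frac{V_y}{V_x}(z,1),\qquad\pi(z)=\frac{s(z)}{z+s(z)},\qquad G(z)=F(z,h'(z)).$$

**b)** *The restrictions of $h$ and $h'$ to $[z_1,z_2]$ are regular, and there*

$$\frac12\sigma^2(1-\pi)^2s'=G\ge0,\qquad\frac{h''}{h'}=-\pi\frac{s'}s. \tag{2.4}$$

*Elsewhere in its domain, $G\le0$.*

**c)** *Let $\kappa=s'(z_1+)\ge0$. Then $\kappa=0$ unless $z_1=\underline z$, and $s'(z_2-)=0$ unless $z_2=0$. If $0<j<1$, then $\kappa>0$ if and only if $G(\underline z)>0$.*

Thus $\kappa=0$ means that $V$ is $C^2$ across the sell boundary.

**Proof.** a) A corner of $h$ can occur only in $[z_1,z_2]$. At a corner, take $k$ strictly between the one-sided derivatives. The corresponding price lies in $(1,a)$, so Lemma 2.2b) applies with $\psi'=k$ and arbitrary $\psi''$. For $z\ne0$ this contradicts (2.2).

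For $z=0$ it gives $F(0,k)=g(1)-\Gamma(k)\ge0$, so $F(0,h'(0+))>0$. Apply Lemma 2.2a) at the points where $h$ is twice differentiable. It gives $h''\le-b/z^2$ for almost all small $z>0$, with $b>0$. This is impossible, since $h'$ is monotone and bounded near $0$. So $h\in C^1$. As $s$ is continuous, $z_1<z_2$.

b) By Lemma 2.2, $h$ is a viscosity solution of

$$-\sigma^2z^2h''=2hG \tag{2.5}$$

on $(z_1,z_2)\setminus\{0\}$. The right side is continuous, so $h$ is a classical solution. Since $s'=-hh''/(h')^2$ and $1-\pi=zh'/h$, we get (2.4) away from $0$. Outside $[z_1,z_2]$, $h$ is affine, and Lemma 2.2a) gives $G\le0$. Since $J$ is locally absolutely continuous, so is $h''$ away from $0$, up to the endpoints.

Suppose that $0\in[z_1,z_2]$. By concavity and monotone convergence, $J$ is $C^1$ on $(\underline z,\infty)$, with $J'(z)=\int V_x(z,1+\eta)\,dq$.

If $\underline z=0$, then also $J'(0+)<\infty$. Indeed, $G(0)\ge0$, the term $-\Gamma(h')$ is nondecreasing, and $\pi$ and $h$ change by $O(z)$. So $J'(0+)=\infty$ would give $G(z)\ge z$ for small $z>0$. By (2.5), $h''$ would not be integrable.

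Hence $F$ is $C^1$ near $(0,h'(0))$, on one side if $\underline z=0$, and $F_k=-\Gamma'<0$ at that point. Differentiating (2.5) gives

$$z^2h'''=Q(z)\,(h''-R(z)),$$

with $Q$ and $R$ continuous near $0$ and $Q(0)>0$. In a variable $t$ with $dt=Q\,dz/z^2$, this reads $dh''/dt=h''-R$.

As $z\downarrow0$ we have $t\to-\infty$, and every solution tends to $R(0)$. As $z\uparrow0$ we have $t\to\infty$ and

$$h''=be^t+\int_t^\infty e^{t-v}R\,dv$$

for a constant $b$. Since $t$ is of order $1/|z|$, integrability of $h''$ forces $b=0$. Thus $h''\to R(0)$ and $z^2h'''\to0$ within $[z_1,z_2]$.

c) By b), $G(z_2)=0$, and $G(z_1)=0$ if $z_1>\underline z$. By (2.4) this settles the nonzero endpoints.

Let $z_1=0>\underline z$. To the left of $0$, $G(z)=F(z,h'(0))\le0=G(0)$, so $F_z(0,h'(0))\ge0$. To the right, $G=O(z^2)$, so $F_z+F_kh''(0+)=0$. Hence $h''(0+)\ge0$, and $\kappa=0$ by concavity.

Finally let $0<j<1$. If $z_1>\underline z$, then $\kappa=0$ and $G(\underline z)\le0$. If $z_1=\underline z$, apply (2.4) with $\pi=1/j\ne1$. $\square$

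## 3 Reflected jump diffusions and identification of the shadow price

Put $C(z)=V_x(z,1)^{-1/(1-\gamma)}$, a positive Lipschitz function on $[z_1,z_2]$. The Skorohod equation on $[z_1,z_2]$,

$$dz_t=\big((\sigma^2-m)z_t-C(z_t)\big)dt-\sigma z_t\,dW_t+dK^1_t-dK^2_t, \tag{3.1}$$

has Lipschitz coefficients and hence a unique strong solution [LS]. Here $K^i$ is continuous and nondecreasing, and increases only at the endpoint $z_i$.

We define a policy from $(x,y)\in\mathcal S^0$. At time $0$, and after each price jump, make the smallest transaction that gives $\hat Y>0$ and $\hat X/\hat Y\in[z_1,z_2]$. Between price jumps, let $\hat X_t/\hat Y_t=z_t$ follow (3.1), with

$$\hat c_t=\hat Y_tC(z_t),\qquad d\mathcal M=\frac{\hat Y\,dK^1}{z_1+1},\qquad d\mathcal L=\frac{\hat Y\,dK^2}{z_2+a}.$$

Itô's formula shows that this is consistent with (1.2).

By the occupation times formula, $z_t$ spends zero time at any given nonzero point. So almost surely no price jump occurs while $z_{t-}$ is at that point. In particular, jumps almost surely lead into $\mathcal S^0$, and the policy is admissible.

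Between jumps, $\hat X$ is continuous and of finite variation, so $1_{\{\hat X=0\}}d\hat X=0$. By (1.2) it follows that

$$K^2\equiv0\ \text{ if }z_2=0,\qquad dK^1\ll dt\ \text{ if }z_1=0. \tag{3.2}$$

Itô's formula holds for $\psi(z_t)$ whenever $\psi$ is regular, with $z^2\psi''$ read as $0$ at $z=0$. If $\psi'$ is absolutely continuous, this is the Itô–Tanaka formula. Otherwise, take a smooth $\chi$ that vanishes near $0$ and equals $1$ outside $[-1,1]$. Define $\psi_n(0)=\psi(0)$ and $\psi_n'=\psi'(0)+\chi(nz)(\psi'-\psi'(0))$. Then $\psi_n\to\psi$ in $C^1$ and $z^2(\psi_n''-\psi'')\to0$ uniformly, so we may pass to the limit.

**Lemma 3.1.** *This policy is optimal.*

**Proof.** Its transactions leave $V$ unchanged, and $\mathcal HV=0$ in the cone. Hence

$$e^{-\delta t}V(\hat X_t,\hat Y_t)+\int_0^te^{-\delta u}\frac{\hat c_u^\gamma}\gamma\,du \tag{3.3}$$

is a local martingale. The process $e^{-\alpha t/(1+z_1)}(\hat X_t+\hat Y_t)$ is a nonnegative supermartingale. Its maximal inequality and $\gamma<1$ give $\mathbb E\sup_{t\le T}(\hat X_t+\hat Y_t)^\gamma<\infty$. So (3.3) is a martingale.

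Moreover $\hat c^\gamma/\gamma\ge k_1^{-\gamma/(1-\gamma)}V(\hat X,\hat Y)$. Thus $e^{-\delta t}\mathbb EV(\hat X_t,\hat Y_t)$ is integrable over $(0,\infty)$, and tends to $0$ along some sequence $t\to\infty$. Take expectations in (3.3) along that sequence. $\square$

As usual (see [L], [HP]), the candidate shadow price is the marginal rate of substitution. Put

$$Z^0_t=e^{-\delta t}V_x(\hat X_t,\hat Y_t),\qquad Z^1_t=e^{-\delta t}P_tV_y(\hat X_t,\hat Y_t),$$

$$\hat P_t=Z^1_t/Z^0_t=s(z_t)P_t,\qquad A=\kappa K^1.$$

**Lemma 3.2.** *With $\pi_1=1/(1+z_1)$, the processes $Z^0+\pi_1\int Z^0dA$ and $Z^1+(\pi_1-1)\int Z^1dA$ are local martingales.*

**Proof.** Let $\mathcal D=\frac12\sigma^2y^2\partial_{yy}+my\partial_y-yC(x/y)\partial_x-\delta$. Differentiating $\mathcal HV=0$ gives

$$\mathcal DV_x+\int\big[V_x(x,(1+\eta)y)-V_x\big]dq=0,$$

$$\mathcal DV_y+\sigma^2yV_{yy}+mV_y+\int\big[(1+\eta)V_y(x,(1+\eta)y)-V_y\big]dq=0.$$

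These hold for $x/y\in(z_1,z_2)\setminus\{0\}$, and by continuity at $x=0$ if $0\in[z_1,z_2]$. The transaction after a price jump does not change $\nabla V$. So the $dt$ terms of $Z^0$ and $Z^1$ are exactly minus the compensators of their jumps.

These compensators are finite. They are controlled by $J'$ and $\gamma J-zJ'$, which are bounded except possibly near $z_1=\underline z<0$. There they are integrable, and $z_t$ has a locally bounded occupation density.

It remains to find the reflection terms. We have $V_x=w^{\gamma-1}h'$ and $V_y=sV_x$, and reflection does not change $w$. By (2.4), the coefficient of $dK^1$ is $-\pi_1\kappa$ in $dZ^0/Z^0$, and $(1-\pi_1)\kappa$ in $dZ^1/Z^1$. The remaining terms are multiples of $s'(z_2-)\,dK^2$, which vanishes by Theorem 2.4c) and (3.2). $\square$

**Lemma 3.3.** *Every shadow price is indistinguishable from $\hat P$.*

**Proof.** Let $\tilde P$ be a shadow price. Fix $t>0$ and a rational number $\xi$, and put

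$$\zeta=(\hat X_t-\xi\tilde P_t/P_t,\ \hat Y_t+\xi),\qquad E=\{\zeta\in\mathcal S^0,\ V(\zeta)>V(\hat X_t,\hat Y_t)\}.$$

Follow the optimal policy, but on $E$ move to $\zeta$ at time $t$ and restart the optimal policy from there. The extra transaction is made at the price $\tilde P_t$. So, as in (1.6), the resulting consumption satisfies (1.5). Its expected utility is

$$V(x,y)+e^{-\delta t}\,\mathbb E\big[(V(\zeta)-V(\hat X_t,\hat Y_t))1_E\big].$$

Therefore $\mathbb P(E)=0$. Letting $\xi\to0$ from both sides gives $V_y=(\tilde P_t/P_t)V_x$ at $(\hat X_t,\hat Y_t)$. Thus $\tilde P_t=\hat P_t$ almost surely, and both processes are right-continuous. $\square$

**Theorem 3.4.** *Let $(x,y)\in\mathcal S^0$.*

**a)** *If $\kappa=0$ or $j=1$, then $\hat P$ is the unique shadow price. This covers $j\in\{0,1\}$, and every case with $z_1\ge0$.*

**b)** *Otherwise there is no shadow price. In this case $0<j<1$ and $z_1=j-1$. The strategy $\varphi_t=1_{\{z_{t-}=z_1\}}/\hat P_{t-}$ has the gains process $\int\varphi\,d\hat P=A$, which is nondecreasing and not identically zero.*

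**Proof.** a) Let $(\varphi,c)$ satisfy (1.5) for $\hat P$. Put $\varphi^0=\Xi_--\varphi\hat P_-$ and $\Pi=Z^0\Xi+\int Z^0c\,dt\ge0$. On the predictable set $D_n=\{|\varphi|\le n\}$, integration by parts gives

$$1_{D_n}d\Pi=1_{D_n}(\varphi^0dZ^0+\varphi\,dZ^1). \tag{3.4}$$

If $\kappa=0$, this defines a local martingale by Lemma 3.2.

If $j=1$ and $\kappa>0$, then $z_1=0$ and $\pi_1=1$, so $Z^1$ is a local martingale. When $z_{t-}=0$, a price jump multiplies $\hat P$ by $1+\eta$. Since $\Xi\ge0$ and $q$ charges every interval $(-1,-1+b)$, the compensation formula gives $\varphi^0\ge0$ almost everywhere on $\{z_{t-}=0\}$ for $\mathbb P\otimes dt$. By (3.2), $\varphi^0dA\ge0$. So (3.4) defines a local supermartingale.

In both cases $\Pi$ is a nonnegative $\sigma$-supermartingale with constant initial value. Such a process is a supermartingale [K, Proposition 3.1]. Since $Z^0=e^{-\delta t}\hat c^{\gamma-1}$, Lemma 3.1 gives

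$$\mathbb E\int_0^\infty Z^0c\,dt\le xV_x+yV_y=\gamma V(x,y)=\mathbb E\int_0^\infty Z^0\hat c\,dt.$$

By concavity, $e^{-\delta t}(c^\gamma-\hat c^\gamma)/\gamma\le Z^0(c-\hat c)$. Hence $\tilde V\le V(x,y)$. Uniqueness is Lemma 3.3. If $j=0$, or if $j<1$ and $z_1\ge0$, then $z_1>\underline z$ and so $\kappa=0$.

b) By Theorem 2.4c), $z_1=j-1\in(-1,0)$. Apply Itô's formula to $\hat P_t=s(z_t)P_t$. The predictable set $\{z_{t-}=z_1\}$ has zero Lebesgue measure, so the $dt$, $dW$ and jump terms contribute nothing to $\int\varphi\,d\hat P$. Only $\kappa K^1=A$ remains.

To see that $K^1\not\equiv0$, consider (3.1) without jumps. The drift of $e^{-nz_t}$ is

$$e^{-nz}\Big(\frac12\sigma^2n^2z^2-(\sigma^2-m)nz+nC(z)\Big).$$

For large $n$ this is bounded below by a positive constant, and the $dK^2$ term is nonnegative. If $K^1\equiv0$, the bounded process $e^{-nz_t}$ would have unbounded expectation.

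With positive probability, independently of $W$, no price jump occurs before a given time. Hence $\mathbb P(A_T>0)>0$ for some $T$. Holding $n\varphi$ until $T$ and then consuming the gains shows that $\tilde V=\infty$ for $\hat P$. By Lemma 3.3 there is no other candidate. $\square$

**Remark 3.5.** Part a) includes lognormal jumps, for which $j=1$. It also includes cones in the first quadrant, as assumed in [FØS2, Theorem 4.3].

In case b) the investor is never ruined: $\hat X+\hat Y$ and its left limits are strictly positive. For continuous prices and terminal wealth, such positivity is enough to give a shadow price [CSY, Proposition 3.3].

Lemma 3.3 uses only strategies of finite variation. So in case b), restricting (1.5) to such strategies cannot produce a shadow price that has a martingale measure on every finite horizon.

## 4 Explicit conditions and examples

From now on $0<j<1$, and $\bar u=1/j$ is the largest leverage that survives every jump. By Theorems 2.4 and 3.4,

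$$\text{a shadow price exists}\iff G(\underline z)\le0. \tag{4.1}$$

Put $\beta_i=\Gamma(k_i)$, so that $0<\beta_2<\beta_1\le g^*$. These are the safe rates of return equivalent to the investor's opportunities in the sell region ($i=1$) and the buy region ($i=2$). Define

$$\Psi(\beta)=\frac2{\sigma^2}\int_0^{\bar u}\frac{(g(u)-\beta)^+}{u^2(1-u)^2}\,du\in[0,\infty]$$

and the constants

$$\nu=\frac{\gamma\bar u}{1-\gamma},\qquad B_+=\bar u\int_{\eta>0}(1+\bar u\eta)^\gamma dq,\qquad B=\bar u^2(|m|+\sigma^2\bar u)+\bar u\|q\|+B_+.$$

Parts c) and d) of the next lemma play the role of the integral conditions that determine the cone when $q=0$ in [CSŽ] and [HTZ].

**Lemma 4.1.** **a)** *$\delta-\gamma\beta_2\le e^{\nu\varepsilon}(\delta-\gamma\beta_1)$.*

**b)** *$g(\bar u)-\beta_1-B_+\varepsilon\le G(\underline z)\le g(\bar u)-\beta_1$.*

**c)** *$\Psi(\beta_1+B\varepsilon)\le e^\varepsilon-1$.*

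**d)** *If $\beta\le\beta_2$ and $\beta<g(\bar u)$, then $\Psi(\beta)\ge\varepsilon$.*

**Proof.** For $z\ge\underline z$ put $p=1/(1+z)$. Both $p$ and $\pi$ lie in $(0,\bar u]$. The derivative of $s/(z+s)$ with respect to $\log s$ is $\pi(1-\pi)$, so $|\pi-p|\le\bar u^2\varepsilon$.

a) Integrating the second identity in (2.4) gives $k_2\ge e^{-\bar u\varepsilon}k_1$, which is a).

b) For $y>0$ we have $k_2(x+y)\le w\le k_1(x+y)$. Hence

$$\Big(\frac{w(z,1+\eta)}{h(z)}\Big)^\gamma\ge(1-\gamma\bar u\varepsilon)(1+p\eta)^\gamma. \tag{4.2}$$

At $\underline z$ we have $\pi=p=\bar u$ and $h'=k_1$. Downward jumps from there stay in the sell region, so for them the left side of (4.2) equals $(1+\bar u\eta)^\gamma$. This gives the lower bound. The upper bound is (2.3).

c) By (4.2) and $h'\le k_1$,

$$G(z)\ge g(p)-\beta_1-B\varepsilon. \tag{4.3}$$

By Theorem 2.4b),

$$e^\varepsilon-1=\int_{\underline z}^\infty\frac{2G^+}{\sigma^2(1-\pi)^2}\,dz.$$

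Now use $|1-\pi|\le|1-p|$ and $|dz|=dp/p^2$.

d) We may assume $\Psi(\beta)<\infty$. Then $g(1)<\beta$. Otherwise concavity would bound $g(u)-\beta$ below by a positive multiple of $u-1$ on $[1,\bar u]$, and the integral would diverge. By concavity again, $g<\beta$ on $[0,1]$.

On $[z_1,z_2]$, (2.3) gives $0\le G\le g(\pi)-\beta$. So $\pi>1$ and $z<0$ there, and

$$\pi'=\frac{zs'-s}{(z+s)^2}\le-\frac{\pi^2}s.$$

Therefore

$$\varepsilon=\int_{z_1}^{z_2}\frac{s'}s\,dz\le\int_{z_1}^{z_2}\frac{2(g(\pi)-\beta)}{\sigma^2\pi^2(1-\pi)^2}\,|\pi'|\,dz\le\Psi(\beta).\qquad\square$$

This yields a test involving only the data of the problem. Put

$$b_\varepsilon=\frac{e^{\nu\varepsilon}-1}\gamma\big(\delta-\gamma g(\bar u)\big)+e^{\nu\varepsilon}B_+\varepsilon.$$

This number is positive, and it is $O(\varepsilon)$ as $\varepsilon\to0$.

**Corollary 4.2.** **a)** *If $\Psi(g(\bar u)-b_\varepsilon)<\varepsilon$, there is no shadow price.*

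**b)** *If $\Psi(g(\bar u)+B\varepsilon)>e^\varepsilon-1$, there is a shadow price.*

**Proof.** If there is one, (4.1) and Lemma 4.1b) give $\beta_1\ge g(\bar u)-B_+\varepsilon$. Then $\beta_2\ge g(\bar u)-b_\varepsilon$ by Lemma 4.1a), and Lemma 4.1d) contradicts the hypothesis of a). If there is none, then $\beta_1<g(\bar u)$, and Lemma 4.1c) contradicts the hypothesis of b). $\square$

We have $g'(\bar u-)=\alpha-\alpha_c$, where

$$\alpha_c=(1-\gamma)\sigma^2\bar u+\int\eta\,\big(1-(1+\bar u\eta)^{\gamma-1}\big)dq\in(0,\infty].$$

This threshold is finite if and only if $\int(\eta+j)^{\gamma-1}dq<\infty$.

**Theorem 4.3.** *Let $0<j<1$.*

**a)** *Fix $q,\sigma,\gamma,\varepsilon$ and $\delta_0>0$, and let $\delta=\gamma g^*+\delta_0$. For all sufficiently large $\alpha$ there is no shadow price.*

**b)** *Fix all parameters except $\varepsilon$. For all sufficiently small $\varepsilon$, a shadow price exists if and only if $\alpha<\alpha_c$.*

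**c)** *Suppose $q((0,\infty))=0$. Then a shadow price exists if and only if $\beta_1\ge g(\bar u)$. There is a critical spread $\varepsilon_c\in[0,\infty]$ such that one exists for $\varepsilon<\varepsilon_c$ and none exists for $\varepsilon>\varepsilon_c$. Moreover, $\varepsilon_c=0$ if and only if $\alpha\ge\alpha_c$.*

**Proof.** a) The function $g(u)-\alpha u$ is bounded on $[0,\bar u]$ and does not depend on $\alpha$. So $g^*-g(\bar u)$ and $b_\varepsilon$ stay bounded as $\alpha\to\infty$, and

$$g(u)-g(\bar u)+b_\varepsilon\le\text{const}-\alpha(\bar u-u).$$

Thus $\Psi(g(\bar u)-b_\varepsilon)\to0$, and Corollary 4.2a) applies.

b) If $\alpha<\alpha_c$, then $g^*>g(\bar u)$. So $\Psi(g(\bar u)+B\varepsilon)$ stays away from $0$, and Corollary 4.2b) applies.

If $\alpha\ge\alpha_c$, then $g$ is strictly increasing on $[0,\bar u]$. The function $(g-g(\bar u)+b_\varepsilon)^+$ is $O(\varepsilon)$, and its support shrinks to $\bar u>1$. So $\Psi(g(\bar u)-b_\varepsilon)=o(\varepsilon)$, and Corollary 4.2a) applies.

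c) Here $B_+=0$, so $G(\underline z)=g(\bar u)-\beta_1$. A policy admissible for one spread is admissible for every smaller spread. Hence $k_1=w(\underline z,1)/j$, and with it $\beta_1$, is nonincreasing in $\varepsilon$. The last claim follows from b). $\square$

Together with Theorem 3.4a), part a) shows that a Lévy measure of our class admits shadow prices for all values of the other parameters if and only if $j\in\{0,1\}$.

**Example 4.4.** Let $\gamma=1/2$ and $\sigma=0.2$.

(i) Let $q$ be uniform on $(-1/2,0)$ with mass $0.06$. Then $\alpha_c=\sigma^2+5\|q\|/12=0.065$. If $\alpha\ge0.065$ and (1.4) holds, there is no shadow price for any positive spread.

(ii) Let $q$ be a point mass $0.01$ at $-1/2$, and take $\alpha=0.075$ and $\delta=0.06$. Then $\bar u=2$, $g(2)=0.1$, and

$$g(2-v)-g(2)\le0.04\big(\sqrt{v/8}-v\big)\le0.00125.$$

So (1.4) holds. Here $\alpha_c=\infty$, so the frictionless optimum is interior and a shadow price exists for small spreads.

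For $\varepsilon=0.005$ we have $b_\varepsilon<0.00021$. Thus $(g-g(2)+b_\varepsilon)^+$ is less than $0.0015$ and vanishes for $u\le1.86$. Since $u^2(u-1)^2>2.5$ on $[1.86,2]$,

$$\Psi(g(2)-b_\varepsilon)\le\frac{50\cdot0.14\cdot0.0015}{2.5}=0.0042<\varepsilon.$$

So a halving of the price once a century, on average, rules out a shadow price in this market for every $\varepsilon\ge0.005$.

For rare crashes, the two halves of Corollary 4.2 meet.

**Theorem 4.5.** *Let $q$ be a point mass $\theta$ at $-j$, with $0<j<1$. Suppose $\alpha>\alpha_0:=(1-\gamma)\sigma^2/j$ and $\delta>\gamma(\alpha-\alpha_0/2)/j$. Then, as $\theta\to0$,*

$$\varepsilon_c\sim\frac{1-\gamma}{1+\gamma}\cdot\frac{(\alpha-\alpha_0)\,j^4}{\sigma^2(1-j)^2}\Big(\frac{\theta j^\gamma}{\gamma(\alpha-\alpha_0)}\Big)^{2/(1-\gamma)}. \tag{4.4}$$

**Proof.** We have $g^*\le(\alpha-\alpha_0/2)/j$, so (1.4) holds for every $\theta$. Also

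$$g(\bar u-v)-g(\bar u)=\frac\theta\gamma(jv)^\gamma-(\alpha-\alpha_0+\theta j)v-\frac{1-\gamma}2\sigma^2v^2.$$

Put $v_0=\big(\theta j^\gamma/(\gamma(\alpha-\alpha_0))\big)^{1/(1-\gamma)}$ and substitute $v=v_0t$. If $\beta=g(\bar u)+O(v_0^2)$, the integrand of $\Psi(\beta)$ is supported on a bounded range of $t$. Dominated convergence gives

$$\Psi(\beta)\sim\frac{2(\alpha-\alpha_0)v_0^2}{\sigma^2\bar u^2(\bar u-1)^2}\int_0^1(t^\gamma-t)\,dt.$$

This is the right side of (4.4). Let $\varepsilon$ be $\xi$ times this quantity, with $\xi>0$ fixed. Then $b_\varepsilon$ and $B\varepsilon$ are $O(v_0^2)$. For small $\theta$, Corollary 4.2 gives a shadow price if $\xi<1$ and none if $\xi>1$. $\square$

Finally we measure the arbitrage. The first formula below is the counterpart, for jumps, of the square-root law for exogenous limits in [LM, Theorem 2.3].

**Theorem 4.6.** *Let $0<j<1$ and $\alpha>\alpha_c$. As $\varepsilon\to0$,*

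$$g^*-\beta_i\sim\sigma\bar u(\bar u-1)\sqrt{(\alpha-\alpha_c)\varepsilon}\quad(i=1,2),$$

*and $A_t\to(\alpha-\alpha_c)t$ in $L^1$ for each $t$.*

**Proof.** Put $d=\alpha-\alpha_c=g'(\bar u-)$ and $\Lambda=g^*-\beta_1$. Here $g^*=g(\bar u)$, and

$$\Psi(g^*-v)\sim\frac{v^2}{d\,\sigma^2\bar u^2(\bar u-1)^2}\quad\text{as }v\downarrow0.$$

By Lemma 4.1a), $\beta_1-\beta_2=O(\varepsilon)$. Parts c) and d) of that lemma now give the first formula.

By Lemma 4.1b), $G(\underline z)\sim\Lambda$. So $z_1=\underline z$ for small $\varepsilon$, and (2.4) gives $\kappa\sim2\Lambda/(\sigma^2(\bar u-1)^2)$.

At $z_2$ we have $G=0$. Hence $g(\pi)\ge\beta_2$ by (2.3), and $g(p)\le\beta_1+B\varepsilon$ by (4.3). As $\pi=p+O(\varepsilon)$, it follows that $\bar u-p(z_2)\sim\Lambda/d$. The width $\ell=z_2-z_1$ therefore satisfies $\ell\sim\Lambda/(d\bar u^2)$, and

$$\frac\kappa{2\ell}\to\frac d{\sigma^2(1-j)^2}.$$

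Apply Itô's formula to $(z_2-z_t)^2$. Its jumps are at most $\ell^2$ in size, and the coefficients in (3.1) are bounded uniformly for small $\varepsilon$. We obtain

$$2\ell K^1_t=\sigma^2(1-j)^2t+O(\ell)\quad\text{in }L^1.$$

Multiplying by $\kappa/(2\ell)$ completes the proof. $\square$

## For future research

- We have treated $0<\gamma<1$. For logarithmic utility and for $\gamma<0$, the analogue of $J(\underline z)$ can be $-\infty$, so the classification should involve a further integral test.
- The proof of Theorem 3.4b) uses $\sigma>0$ to show that no time is spent on the sell boundary. Pure jump prices are not covered.
- When there are upward jumps, we do not know whether the spreads without a shadow price form a half-line.
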